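# Binning Breaks the Network: Exact Rates for the Loss of Conditional Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution estimators such as BAND (Huang, Chi and Chen, 2026) cut each variable into bins and fit a sparse Bayesian network to the binned variables. We determine when the binned law is sparse, and how far from sparse it is otherwise.

For a nonparametric class of analytic densities and bins of width $h$, the binned conditional mutual information on any bounded window is either zero or of exact order $h^{4m}$. The integer $m$ is bounded in terms of the dimension. For almost every choice of units, it is the number of conditioning variables on a shortest path in the interaction graph. The zero case occurs only when the variables form two independent groups, so sparsity at arbitrarily fine resolutions forces a product of small blocks.

In high dimensions, a binned Gaussian Markov chain of length $p$ has Kullback–Leibler distance between $p(ch)^{4s}$ and $p(Ch)^{4s}$ from the nearest network with $s$ parents per node. Equal widths are essential to the general result: a mixture of four Gaussians keeps a nontrivial conditional independence on grids whose widths are only asymptotically equal.

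## 1 Introduction

Sparse Bayesian networks allow a joint distribution to be estimated without the curse of dimensionality (Vandermeulen et al., 2024). BAND (Huang et al., 2026) makes this practical by replacing each variable with the label of its bin and regressing each label on the preceding ones.

The rate of BAND for continuous data is proved under either part of its authors' Condition 3.5. Part (a) asks that the *binned* variables form a sparse network. Part (b) asks that the variables form small independent groups. The authors point out that (a) need not follow from sparsity of the original variables, and they verify it for a mixture of uniform laws with separated supports. They do not determine which smooth laws satisfy it.

This raises a basic question. *Which conditional independences survive binning, and how much dependence does binning create when they do not?*

We answer it for equal-width bins and a class of analytic densities. The class contains Gaussian and Student-$t$ laws, their finite mixtures, and every law observed with nondegenerate Gaussian noise. The only statements that survive arbitrarily fine binning are those implied by an unconditional independence, so parts (a) and (b) describe the same laws. For every other statement we find the exact order of the binned dependence. Generically, each additional layer of conditioning variables reduces it by a factor of $h^4$. We also prove an upper bound of this form that is free of the dimension.

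### 1.1 Related Work

It is well known that binning can destroy conditional independence. Sun et al. (2024) design a test that corrects for this in a latent Gaussian model.

The closest quantitative results are upper bounds. Zhou and Zhang (2026, Theorem 3.1) bound the conditional covariances created by dyadic binning by $O(h^2)$ for Lipschitz conditional laws. Kim et al. (2022) use related estimates to analyze local permutation tests. Order $h^2$ for covariances corresponds to order $h^4$ for mutual information. We give matching lower bounds and the smaller orders $h^8,h^{12},\dots$, and we characterize exact vanishing.

The closest qualitative results assume much more than one sequence of fine grids. Geiger and Heckerman (1993) consider positive binary and regular Gaussian laws. They show that independence given *every* subset of the remaining variables forces two independent groups. Ma et al. (2006) study uniform collapsibility over a third variable.

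We borrow two ideas. The first is the classical fact that two variables which are independent both marginally and given a binary variable cannot both depend on it (see Dawid, 1979). The second is that variables confined to small cells interact weakly, which van Enter et al. (2011) use for discretized spin systems.

### 1.2 Notation

We write $[p]=\{1,\dots,p\}$, $X_S=(X_i)_{i\in S}$, and $\partial_i$ for the $i$th partial derivative. A box is a product of intervals of positive length. Mutual information and Kullback–Leibler divergence are denoted by $\mathrm{MI}$ and $\mathrm{KL}$. The relation $u\asymp v$ means that $u/v$ lies between two positive constants.

## 2 Conditional Independence on a Grid

Throughout, $X$ has a positive smooth density $f$ on $\mathbb R^p$. For a time series, $f$ is the stationary density.

### 2.1 Survival, Splitting and Leakage

A *grid* assigns to each coordinate a family of disjoint intervals of positive length, called bins. Products of bins are called cells, and $H_i$ is the label of the bin containing $X_i$. A grid is *full* if its cells cover $\mathbb R^p$. For $\lambda\in(0,\infty)^p$, an *$(h,\lambda)$-grid* is a full grid whose bins in coordinate $i$ all have length $h\lambda_i$. Its offsets are arbitrary, and choosing $\lambda$ amounts to choosing units.

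Fix a partition $(A,B,S)$ of $[p]$ with $A$ and $B$ nonempty.

- The triple **survives** a grid if $H_A\perp H_B\mid H_S$, conditionally on $X$ lying in the union of the cells.
- The triple **splits** if $X_{A\cup S'}\perp X_{B\cup(S\setminus S')}$ for some $S'\subseteq S$.

A triple that splits survives every grid. Survival is preserved when bins are discarded.

A *window* is a compact box $K$. Let $E_K$ be the event that $X$ lies in a cell contained in $K$. For a full grid, define the *leakage* and its windowed version by
$$L=\mathrm{MI}(H_A;H_B\mid H_S),\qquad L_K=\mathrm{MI}(H_A;H_B\mid H_S,E_K).$$
Conditioning on a function of one argument cannot increase mutual information. Hence
$$L\ge \mathbb P(E_K)\,L_K. \tag{1}$$

The *interaction graph* $G$ joins $i\ne j$ when $\partial_i\partial_j\log f\not\equiv0$. Put
$$D=\operatorname{dist}_G(A,B)-1,$$
the number of interior vertices on a shortest path from $A$ to $B$. Then $X_A\perp X_B\mid X_S$ if and only if $D\ge1$, and the triple splits if and only if $D=\infty$.

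### 2.2 Sparse Bayesian Networks

The two sparsity assumptions of Huang et al. ask for sets $S_j\subseteq[j-1]$ with $|S_j|\le s$ such that, for every $j$,
$$H_j\perp H_{[j-1]\setminus S_j}\mid H_{S_j}, \tag{Sa}$$
or, respectively,
$$X_{S_j\cup\{j\}}\perp X_{[j-1]\setminus S_j}. \tag{Sb}$$

Let $\mathcal E_s$ be the least value of $\mathrm{KL}(P_H\|Q)$ over laws $Q=\prod_jQ_j(H_j\mid H_{S_j})$ with such parent sets. By the chain rule,
$$\mathcal E_s=\sum_{j=1}^p\ \min_{S\subseteq[j-1],\,|S|\le s}\mathrm{MI}(H_j;H_{[j-1]\setminus S}\mid H_S). \tag{2}$$
Thus (Sa) holds exactly when $\mathcal E_s=0$.

## 3 Theoretical Analysis of Leakage

### 3.1 Exact Rates for Equal-Width Bins

We use two regularity conditions, one for each theorem of this subsection.

**Condition 3.1 (Analyticity).** There is $C>0$ such that $\|\partial^\alpha f\|_{L^1}\le C^{|\alpha|}\alpha!$ for every multi-index $\alpha$.

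This condition passes to marginals and holds for the laws listed in the introduction; see Section B.1.

**Condition 3.2 (Bounded Interactions).** With $J_{ij}=\sup_x|\partial_i\partial_j\log f(x)|$, every $i$ satisfies $\sum_{j\ne i}J_{ij}\le J$ and $\mathbb E(X_i-\mathbb EX_i)^4\le\mu$.

For $a\in A$, $b\in B$ and $D<\infty$, define
$$\Pi_{ab}=\sum_{a=k_0,\,k_1,\dots,\,k_{D+1}=b}\ \prod_{i=1}^{D}\lambda_{k_i}^2\ \prod_{i=0}^{D}\partial_{k_i}\partial_{k_{i+1}}\log f,$$
where the sum is over the paths in $G$ from $a$ to $b$ with $D$ interior vertices. Our main result is proved in Section A.1.

**Theorem 3.3.** *Assume Condition 3.1, and suppose that $(A,B,S)$ does not split. For every $\lambda$ there is an integer $m$ such that, for every window $K$, the $(h,\lambda)$-grids satisfy*
$$L_K\asymp h^{4m}\qquad\text{as }h\to0,$$
*uniformly in their offsets. Moreover:*

*(a) $D\le m\le M(p)$, where $M(p)<\infty$ depends only on $p$.*

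*(b) $m=D$ if and only if some $\Pi_{ab}\not\equiv0$. This holds for almost every $\lambda$. It holds for every $\lambda$ if one of the sums $\Pi_{ab}$ has exactly one term.*

The next bound, proved in Section A.2, requires neither analyticity nor equal widths.

**Theorem 3.4.** *Assume Condition 3.2. On every full grid with bins of length at most $h$, where $Jh^2\le2$,*
$$L\le16\,\mu\,|A|^2J^2\left(\frac{Jh^2}{4}\right)^{2D}.$$

If both conditions hold and $D<\infty$, these theorems and (1) give $L\asymp h^{4D}$ for almost every $\lambda$. Exceptional values of $\lambda$ do occur.

**Example 3.5.** Let $X=(Z_3+Z_4+Z_1,\ Z_3-Z_4+Z_2,\ Z_3,\ Z_4)$ with $Z$ standard Gaussian. For the triple $(\{1\},\{2\},\{3,4\})$ we have $D=1$ and $\Pi_{12}=\lambda_3^2-\lambda_4^2$. On cubic grids the two paths cancel, so $m>D$.

Theorem 3.3(a) shows that such cancellation cannot continue past an order determined by $p$.

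### 3.2 Application to Sparse Bayesian Networks

Let $G_j$ be the interaction graph of $X_{[j]}$. Let $r\in\{0,1,\dots,\infty\}$ be the largest radius such that, for every $j$, the ball of radius $r$ around $j$ in $G_j$ has at most $s+1$ vertices. A ball of infinite radius is a connected component. The next result is proved in Section A.3.

**Corollary 3.6.** *Assume Condition 3.1 and fix $\lambda$ and $s$. The following are equivalent.*

1. *(Sa) holds on some sequence of $(h,\lambda)$-grids with $h\to0$.*
2. *(Sb) holds.*
3. *$X$ consists of independent blocks of size at most $s+1$.*
4. *$r=\infty$.*

*The equivalence remains true if bins outside a fixed window are merged. If $r<\infty$ and every $X_{[j]}$ also satisfies Condition 3.2, then $\mathcal E_s\asymp h^{4r}$ for almost every $\lambda$.*

The clause about merging covers the tail bins of BAND.

**Remark 3.7.** The corollary limits the hypothesis (Sa). It does not say that BAND is inconsistent when (Sa) fails. Indeed, (Sa) holds approximately for many laws. Suppose that all $X_{[j]}$ satisfy Condition 3.2 with the same $J$ and $\mu$. Taking the balls of radius $r$ as parent sets in (2), Theorem 3.4 gives $\mathcal E_s\le16\mu J^2p\,(Jh^2/4)^{2r}$ in every dimension.

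### 3.3 Application to a High-Dimensional Markov Chain

For a Gaussian chain we obtain two-sided bounds that are uniform in $p$ and $s$, even when the variables may be reordered. Let $\mathcal E_s^*$ be the least value of $\mathrm{KL}(P_H\|Q)$ over networks $Q$ on arbitrary acyclic graphs of in-degree at most $s$. The proof is in Section A.4.

**Corollary 3.8.** *Let $X$ be centered Gaussian with $\operatorname{Cov}(X_i,X_j)=\rho^{|i-j|}$, where $0<\rho<1$. There are $c,C,h_0>0$, depending only on $\rho$, such that every full grid with bins of common length $h\le h_0$ satisfies*
$$p\,(ch)^{4s}\le\mathcal E_s^*\le\mathcal E_s\le p\,(Ch)^{4s}\qquad(1\le s\le p-2).$$

The original chain needs one parent per node. After binning with $p\asymp h^{-\gamma}$, the error tends to zero when $s>\gamma/4$ and to infinity when $s<\gamma/4$.

## 4 Bins of Unequal Width

Huang et al. also allow unequal bins on $[-\delta_n,\delta_n]$, provided the ratio of the longest to the shortest stays bounded. Theorem 3.3 does not extend to such grids, even when this ratio tends to one.

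**Example 4.1.** Let $\xi,\eta$ be independent uniform signs, let $Z$ be an independent standard Gaussian vector, and put
$$X=(\xi,\ \eta,\ \xi+\eta,\ \xi-\eta)+Z.$$
Condition 3.1 holds, and $(\{1\},\{2\},\{3,4\})$ does not split. Suppose that $\delta_n\ge1$ and $h_n\delta_n\to0$. For large $n$, the triple nevertheless survives a grid that covers $[-\delta_n,\delta_n]^4$ and whose bins all have length $h_n(1+O(h_n\delta_n))$.

The construction is in Section B.2. It is impossible for a single Gaussian law, as the next result shows; see Section A.5 for the proof.

**Theorem 4.2.** *For every $p$ there is an integer $N(p)$ with the following property. If $X$ is nondegenerate Gaussian and $(A,B,S)$ survives a grid with at least $N(p)$ bounded bins per coordinate, then it splits.*

*For a nondegenerate Gaussian vector of any dimension, (Sa) and (Sb) are therefore equivalent on every grid with at least $N(s+2)$ bounded bins per coordinate.*

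Some lower bound on the number of bins is needed, since Example 3.5 survives a single cut at zero in each coordinate (Section B.2). Our proofs do not give explicit values for $M(p)$ or $N(p)$.

In summary, for analytic laws and equal-width bins, exact sparsity at fine resolutions amounts to block independence. Approximate sparsity is far more common, and its accuracy is governed by graph distance.

---

# Supplementary Material

We write $x,y,z$ for the coordinates in $A,B,S$. For a function $g$, define the contrast
$$\Gamma[g]=g(x,y,z)-g(x',y,z)-g(x,y',z)+g(x',y',z),$$
omitting $z$ when it is absent. For smooth $g$, the contrast vanishes identically if and only if $\partial_a\partial_bg\equiv0$ for all $a\in A$ and $b\in B$. Three auxiliary lemmas are collected in Section A.6.

## A Proofs of Main Results

### A.1 Proof of Theorem 3.3

A smooth function $u$ whose derivatives of all orders are integrable satisfies $\|u\|_\infty\le\|\partial_1\cdots\partial_pu\|_{L^1}$. Condition 3.1 therefore makes $f$ real analytic. The function
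$$g(c,w)=\log\int_{[-1/2,1/2]^p}f(c_1+w_1u_1,\dots,c_p+w_pu_p)\,du$$
is analytic on $\mathbb R^{2p}$ and even in each $w_i$. The box with center $c$ and sides $w$ has probability $e^{g(c,w)}\prod_iw_i$.

Expand $g(c,h\lambda)=\sum_kh^{2k}g_k(c)$ at $h=0$, and define
$$m=\inf\{k:\ \partial_a\partial_bg_k\not\equiv0\text{ for some }a\in A,\ b\in B\}.$$

**Step 1: the leading term.** Fix $a$ and $b$, and expand $\partial_a\partial_bg(c,w)=\sum_\alpha\varphi_\alpha(c)w^{2\alpha}$ at $w=0$. Let $T$ be the support of $\alpha$. To compute $\varphi_\alpha$, we may set $w_i=0$ outside $T$ and freeze the coordinates outside $U=T\cup\{a,b\}$.

Suppose that $a$ and $b$ are disconnected in the subgraph induced by $U$. Then the frozen density is a product of two functions of disjoint sets of coordinates, one containing $a$ and the other $b$. So is its average over a box, and thus $\varphi_\alpha=0$.

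It follows that $\varphi_\alpha=0$ for $|\alpha|<D$. For $|\alpha|=D$, it can be nonzero only if $\alpha$ is the indicator of the interior of a shortest path $a=k_0,\dots,k_{D+1}=b$. Such a path has no chords, so it is determined by $a$, $b$ and $\alpha$. We claim that in this case
$$\varphi_\alpha=12^{-D}\prod_{i=0}^D\partial_{k_i}\partial_{k_{i+1}}\log f. \tag{3}$$

Relabel the path coordinates as $t_0,\dots,t_{D+1}$. Because there are no chords, the frozen log-density has the form $\sum_{i=0}^D\ell_i(t_i,t_{i+1})$. We prove (3) for all such sums by induction on $D$. The case $D=0$ is immediate.

Put $u=\ell_0+\ell_1$. Averaging $e^u$ over $t_1$ and taking logarithms replaces $u$ by
$$\tilde\ell(t_0,t_2)=u+\frac{w_1^2}{24}\big(\partial_1^2u+(\partial_1u)^2\big)+O(w_1^4),$$
where the right side is evaluated at $t_1=c_1$. Consequently,
$$\partial_0\partial_2\tilde\ell=\frac{w_1^2}{12}\,\partial_0\partial_1\ell_0\cdot\partial_1\partial_2\ell_1+O(w_1^4).$$
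Apply the induction hypothesis to $\tilde\ell+\ell_2+\dots+\ell_D$ and extract the coefficient of $w_1^2$. This proves (3).

We have shown that $m\ge D$ and that $\partial_a\partial_bg_D=12^{-D}\Pi_{ab}$. A product of nonzero analytic functions is nonzero, so each coefficient (3) is nonzero at some point. Different paths from $a$ to $b$ give different monomials in $\lambda$. At such a point, $\Pi_{ab}$ is therefore a nonzero polynomial in $\lambda$. This proves (b).

**Step 2: $m$ is finite for every $\lambda$.** Suppose that $m=\infty$. By analyticity in $h$, we have $\partial_a\partial_bg(c,h\lambda)=0$ for all $a,b,c$ and for *all* $h>0$, however large.

Call a box $R\subseteq\mathbb R^S$ *good* if $X_A\perp X_B$ given the event $\{X_S\in R\}$. Let $R$ have sides $h\lambda_S$. Over boxes $U,V$ with sides $h\lambda_A,h\lambda_B$, the probability $\mathbb P(X\in U\times V\times R)$ is a function of $U$ times a function of $V$. Such boxes tile every lower orthant, so the conditional distribution function factorizes. Thus $R$ is good.

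Increasing unions of good boxes are good. Letting $h\to\infty$ shows that every product of half-lines and full lines is good.

Now fix $k\in S$. Let $O\subseteq\mathbb R^{S\setminus\{k\}}$ be a box such that $O\times I$ is good whenever $I$ is a half-line or $\mathbb R$. We show that $O\times I$ is then good for every interval $I$.

Work conditionally on $X_{S\setminus\{k\}}\in O$. For Borel sets $U,V$, put $\xi=\mathbf 1\{X_A\in U\}$, $\eta=\mathbf 1\{X_B\in V\}$ and $\zeta_t=\mathbf 1\{X_k\le t\}$. Since $\zeta_t$ is binary,
$$\operatorname{Cov}(\xi,\eta)=\mathbb E\operatorname{Cov}(\xi,\eta\mid\zeta_t)+\frac{\operatorname{Cov}(\xi,\zeta_t)\operatorname{Cov}(\eta,\zeta_t)}{\operatorname{Var}\zeta_t}.$$
The left side and the first term on the right vanish. Hence $\operatorname{Cov}(\xi,\zeta_t)\operatorname{Cov}(\eta,\zeta_t)=0$ for all $t$.

Both factors are analytic in $t$. Indeed, if an event $E$ depends only on coordinates other than $k$, the $n$th derivative of $t\mapsto\mathbb P(E,X_k\le t)$ is bounded by $\|\partial_k^nf\|_{L^1}\le C^nn!$. So if the first factor is nonzero for some $U$ and $t$, the second vanishes for all $V$ and $t$. Thus $X_A\perp X_k$ or $X_B\perp X_k$.

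By symmetry, suppose that $X_A\perp X_k$. Goodness of the half-lines gives
$$\mathbb E\,\xi\eta\zeta_t=\frac{\mathbb E\xi\zeta_t\cdot\mathbb E\eta\zeta_t}{\mathbb E\zeta_t}=\mathbb E\xi\cdot\mathbb E\eta\zeta_t.$$
Hence $X_A\perp(X_B,X_k)$, and every $O\times I$ is good.

Applying this to the coordinates of $S$ in turn shows that all boxes are good. Then $\partial_a\partial_bg(c,w)=0$ for all positive $w$, so every $\varphi_\alpha$ vanishes. Since $D<\infty$, this contradicts (3).

**Step 3: a bound depending only on $p$.** We use the Ritt–Raudenbush basis theorem (Kolchin, 1973, Chapter III). It applies to the ring of differential polynomials over $\mathbb Q$ in finitely many indeterminates, with finitely many commuting derivations. It states that every increasing chain of radical differential ideals in this ring is eventually constant.

Taylor expansion shows that $\partial_a\partial_bg_k$ is a universal polynomial $P_{abk}$, with rational coefficients, in $\lambda$ and the derivatives of $\ell=\log f$. Regard $\ell,\lambda_1,\dots,\lambda_p$ as differential indeterminates. The basis theorem gives $M$ such that every $P_{abk}$ lies in the radical differential ideal generated by those with $k\le M$.

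Substituting an actual function $\log f$ and constants $\lambda_i$ is a differential homomorphism into a ring of real functions. Its kernel is a radical differential ideal. Hence $m>M$ would imply $m=\infty$, contrary to Step 2. Let $M(p)$ be the largest such $M$ over the finitely many triples.

**Step 4: from the expansion to the leakage.** For $h\le1$, the function $g(c,h\lambda)$ is uniformly bounded on $K$. Given $E_K$, all cell probabilities are therefore within constant factors of each other. Lemma A.1, applied for each value of $H_S$, gives
$$L_K\asymp\operatorname{avg}\,\Gamma[g(\cdot,h\lambda)]^2,$$
where the average is over the cell centers $x,x',y,y',z$ in the window.

Uniformly on the window, this contrast equals $h^{2m}\Gamma[g_m]+O(h^{2m+2})$. The averages of $\Gamma[g_m]^2$ are Riemann sums, which converge uniformly in the offsets. Their limit is positive because $\Gamma[g_m]$ is analytic and nonzero. Thus $L_K\asymp h^{4m}$. ∎

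### A.2 Proof of Theorem 3.4

Let $\ell$ be smooth with $|\partial_i\partial_j\ell|\le W_{ij}$ for $i\ne j$. Put $\tilde\ell=\log\int_Ie^\ell\,dx_k$, where $I$ has length at most $h$. For distinct $i,j\ne k$,
$$\partial_i\partial_j\tilde\ell=\mathbb E\,\partial_i\partial_j\ell+\operatorname{Cov}(\partial_i\ell,\partial_j\ell),$$
with $x_k$ drawn from the density proportional to $e^\ell$ on $I$. The oscillation of $\partial_i\ell$ on $I$ is at most $hW_{ik}$, and a standard deviation is at most half the oscillation. Therefore
$$|\partial_i\partial_j\tilde\ell|\le W_{ij}+\tfrac{h^2}{4}W_{ik}W_{kj}. \tag{4}$$

Give a walk in $G$ with $n$ interior visits the weight $(h^2/4)^n$ times the product of the $J_{ij}$ along it. Fix a cell $R$ in the coordinates $S$, and integrate these coordinates out one at a time.

After a set $T$ has been integrated out, the mixed derivative in $i,j$ is bounded by the total weight of the walks from $i$ to $j$ with interior in $T$. This follows by induction from (4): the first term counts walks avoiding $k$, and the second counts walks visiting $k$ exactly once.

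Let $W_{ab}$ be the resulting bounds for $\log k_R$, where $k_R(x,y)=\int_Rf\,dz$. Every walk from $A$ to $B$ has at least $D$ interior visits, so
$$\varepsilon:=\sum_{a,b}W_{ab}\le|A|\sum_{n\ge D}J^{n+1}(h^2/4)^n\le2|A|J\,(Jh^2/4)^D.$$

Let $X'$ be a conditionally independent copy of $X$ given $H_S$. Let $\Gamma$ be the contrast of $\log k_R$ at these two points, with $R$ their common cell. Integration along segments gives
$$|\Gamma|\le\sum_{a,b}W_{ab}\,|X_a-X_a'|\,|X_b-X_b'|.$$
Since $\|X_i-X_i'\|_4\le2\mu^{1/4}$, the Minkowski and Hölder inequalities give $\|\Gamma\|_2\le4\mu^{1/2}\varepsilon$. By data processing and Lemma A.2,
$$L\le\mathrm{MI}(X_A;X_B\mid H_S)\le\tfrac14\mathbb E\Gamma^2\le4\mu\varepsilon^2.\qquad∎$$

### A.3 Proof of Corollary 3.6

Statement 4 says that, for each $j$, the component of $j$ in $G_j$ has at most $s+1$ vertices. This is equivalent to (Sb).

Statement 3 clearly implies (Sb). For the converse, use induction on $p$. The block $S_p\cup\{p\}$ is independent of the remaining variables. These form a subvector of $X_{[p-1]}$, which is a product of small blocks by induction.

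Also, (Sb) implies (Sa) for every coordinatewise discretization.

Now let $r<\infty$. Choose $j$ whose ball of radius $r+1$ in $G_j$ has more than $s+1$ vertices. For every $S\subseteq[j-1]$ with $|S|\le s$, the triple $(\{j\},[j-1]\setminus S,S)$ has $D\le r$.

Apply Theorem 3.3 to $X_{[j]}$ and these finitely many triples. It gives $L_K>0$ for all of them once $h$ is small. Thus (Sa) fails, however the bins outside the window are treated.

For almost every $\lambda$, all these triples have $m=D\le r$, so (1) and (2) give $\mathcal E_s\ge ch^{4r}$. For the upper bound, let each $S_j$ be the ball of radius $r$ around $j$ in $G_j$, with $j$ removed. Every nontrivial term of (2) then has $D\ge r$, and Theorem 3.4 applies. ∎

### A.4 Proof of Corollary 3.8

Put $\theta=\rho/(1-\rho^2)$ and $h_0=\min(1/4,\theta^{-1/2})$. All constants below depend only on $\rho$.

For the upper bound, take the $s$ preceding indices as parents. Then apply Theorem 3.4 to each nontrivial term of (2), with $J=2\theta$, $\mu=3$ and $D=s$.

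For the lower bound, fix an acyclic graph of in-degree at most $s$ and a topological order. Take $\lfloor p/(s+2)\rfloor$ disjoint blocks of $s+2$ consecutive indices. In each block, let $j$ come last in the order, and let $S$ be its parent set. Let $i\ne j$ be a nonparent in the block that is nearest to $j$.

The $D=|i-j|-1\le s$ indices between $i$ and $j$ belong to $S$. By the chain rule, it suffices to prove
$$\mathrm{MI}(H_i;H_j\mid H_S)\ge c^{s+1}h^{4s}. \tag{5}$$

The vector $X_{S\cup\{i,j\}}$ is a Gaussian chain. Its precision matrix is tridiagonal, with entries bounded by $(1+\rho)/(1-\rho)$. Use the window $[-2,2]$ in each of its coordinates. The bins inside it cover $[-1,1]$. Šidák's (1967) inequality for centered Gaussian vectors states that $\mathbb P(\max_k|X_k|\le1)\ge\prod_k\mathbb P(|X_k|\le1)$. Hence $\mathbb P(E_K)\ge2^{-s-2}$.

Fix an $S$-cell $R$ in the window. Let $I_1,\dots,I_D$ be its bins for the indices between $i$ and $j$, listed from $i$ to $j$. With $d=(1+\rho^2)/(1-\rho^2)$, define
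$$\ell_0(x,y)=\theta xy,\qquad \ell_t(x,y)=\log\int_{I_t}\exp\big(\ell_{t-1}(x,z)-\tfrac d2z^2+\theta zy\big)\,dz.$$
Then $\log k_R(x,y)$ is $\ell_D(x,y)$ plus a function of $x$ plus a function of $y$.

On $[-2,2]^2$ we have $|\partial_y\ell_t|\le2\theta$. The exponent in the integral therefore has $z$-derivative at most $4\theta+2d$ in absolute value. Thus a variable $Z$ with density proportional to the integrand has variance at least $c_1h^2$. Moreover,
$$\partial_x\partial_y\ell_t=\theta\operatorname{Cov}\big(\partial_x\ell_{t-1}(x,Z),Z\big)\ge\theta\operatorname{Var}(Z)\inf_{[-2,2]^2}\partial_x\partial_y\ell_{t-1}.$$
Hence $\partial_x\partial_y\log k_R\ge\varepsilon:=\theta(c_2h^2)^s$ on $[-2,2]^2$, where $c_2=\min(1,\theta c_1)$.

For $x,y\in[\frac12,2]$ and $x',y'\in[-2,-\frac12]$, it follows that
$$k_R(x,y)k_R(x',y')\ge e^\varepsilon k_R(x,y')k_R(x',y).$$
This inequality is preserved by integration over bins. Each of the two intervals contains at least a quarter of the bins in $[-2,2]$. So at least a fraction $4^{-4}$ of the contrasts of the binned log-probabilities are at least $\varepsilon$.

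Finally, $\log k_R$ has bounded gradient on $[-2,2]^2$, because each partial derivative is a conditional mean of at most three bounded terms. Lemma A.1 now gives $L_K\ge c_3\varepsilon^2$, and (1) yields (5). ∎

### A.5 Proof of Theorem 4.2

Center $X$, let $\Theta$ be its precision matrix, and discard the unbounded bins. For given $p$, we apply Lemma A.3 to finitely many families of functions, treating $\Theta$ and the bin endpoints as parameters. Let $N(p)$ be the largest integer so obtained, enlarged to be nondecreasing in $p$.

**Step 1: removing the bins in $A$ and $B$.** Fix cells $U_0,V_0,R$ in the coordinates $A,B,S$. With $k_R=\int_Rf\,dz$, put
$$F(x,y)=k_R(x,y)\int_{U_0\times V_0}k_R-\int_{V_0}k_R(x,y')\,dy'\int_{U_0}k_R(x',y)\,dx'.$$
Survival implies that $F$ has integral zero over every cell $U\times V$.

Integrate $F$ over fixed bins in all coordinates but one. The resulting analytic function has a zero inside each bin of that coordinate, so it vanishes identically by Lemma A.3. Treat that coordinate as a parameter and repeat with the next one. We obtain $F\equiv0$, which means that
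$$X_A\perp X_B\text{ given }\{X_S\in R\},\quad\text{for every $S$-cell }R. \tag{6}$$

**Step 2: enlarging $A$.** Let $T=\{k\in S:\Theta_{kA}\ne0\}$. We claim that (6) implies $\Theta_{AB}=0$, and that it implies (6) for the triple $(A\cup T,B,S\setminus T)$. Iterating until $T$ is empty makes $\Theta$ block diagonal, which proves that the original triple splits.

Put $\Lambda(b)=\int_Re^{-b^\top z-z^\top\Theta_{SS}z/2}\,dz$, with $\Lambda=1$ if $S$ is empty. Then (6) reads
$$e^{-x^\top\Theta_{AB}y}\,\Lambda(\Theta_{SA}x+\Theta_{SB}y)\,\Lambda(0)=\Lambda(\Theta_{SA}x)\,\Lambda(\Theta_{SB}y). \tag{7}$$
Since $R$ is bounded, $|\log\Lambda|$ grows at most linearly. Scaling $(x,y)$ in (7) therefore gives $\Theta_{AB}=0$.

Suppose that $T\ne\emptyset$. Choose $x_0$ so that $\beta=-\Theta_{TA}x_0$ has no zero entry, and use the coordinates $u_k=\beta_kz_k$ for $k\in T$. Write $R=R_T\times R'$, fix $R'$ and $y$, and set
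$$\Psi_y(u)=\int_{R'}e^{-z^\top\Theta_{SS}z/2-z^\top\Theta_{SB}y}\,dz_{S\setminus T},\qquad\tau=\Psi_y/\Psi_0.$$
These functions do not depend on $R_T$.

Taking $x=tx_0$ in (7) gives a constant $\gamma$, which may depend on $R_T$, such that $q=(\tau-\gamma)\Psi_0$ satisfies
$$\int_{R_T}e^{t\sum_ku_k}q(u)\,du=0\qquad\text{for all }t\in\mathbb R.$$
By uniqueness of Laplace transforms, $q$ has integral zero over every set $R_T\cap\{\sum_ku_k\le v\}$. Let $u^*$ be the lower corner of $R_T$ in the coordinates $u$. For small $\varepsilon$, these sets include $u^*+\varepsilon\triangle$, where $\triangle=\{\sigma\ge0:\sum_k\sigma_k\le1\}$.

With $n=|T|$, the uniform law on $\triangle$ has moments
$$\mathbb E\sigma_k=\frac1{n+1},\qquad \mathbb E\sigma_k\sigma_l=\frac{1+\mathbf 1\{k=l\}}{(n+1)(n+2)}.$$
Write $\partial_+=\sum_k\partial_k$ and $\nabla^2=\sum_k\partial_k^2$. Expanding to second order in $\varepsilon$ gives
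$$q=0,\qquad\partial_+q=0,\qquad\partial_+^2q+\nabla^2q=0\qquad\text{at }u^*.$$

The first two equations give $\tau(u^*)=\gamma$ and $\partial_+\tau(u^*)=0$. As $R_T$ varies, $u^*$ ranges over a product of sets with at least $N(p)$ points each. Lemma A.3 yields $\partial_+\tau\equiv0$.

Hence $\partial_+^2q(u^*)=0$, and the third equation becomes
$$\Psi_0\nabla^2\tau+2\nabla\Psi_0\cdot\nabla\tau=0\qquad\text{at }u^*.$$
By Lemma A.3 again, this holds on all of $\mathbb R^T$. Consequently,
$$\operatorname{div}(\tau\Psi_0^2\nabla\tau)=\Psi_0^2|\nabla\tau|^2.$$

The vector field on the left equals $\Psi_y^2(\nabla\log\Psi_y-\nabla\log\Psi_0)$. Since $R'$ is bounded, these gradients grow at most linearly, while $\Psi_y$ has Gaussian decay. Integrating over $\mathbb R^T$ gives $\nabla\tau\equiv0$.

Thus $\Psi_y(u)$ is a function of $y$ times $\Psi_0(u)$. The coordinates in $A$ interact only with those in $A\cup T$. So $\int_{R'}f\,dz_{S\setminus T}$ is a function of $(x,z_T)$ times a function of $y$, which proves the claim.

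**Step 3: networks.** Assume (Sa). For each $i\in[j-1]\setminus S_j$, apply the first assertion to the triple $(\{j\},\{i\},S_j)$, which involves at most $s+2$ variables.

Let $T_j$ be the component of $j$ in the graph of nonzero covariances on $S_j\cup\{j\}$. Splitting shows that each such $X_i$ is uncorrelated with $X_{T_j}$. The variables in $S_j\setminus T_j$ are uncorrelated with $X_{T_j}$ by definition. Hence (Sb) holds with parent sets $T_j\setminus\{j\}$. The converse is immediate. ∎

### A.6 Auxiliary Lemmas and Their Proofs

**Lemma A.1.** *Let $\pi(x,y)\propto e^{g(x,y)}$ be a finite probability table with $|g|\le C_0$. Its mutual information is $\asymp\operatorname{avg}\Gamma[g]^2$, with constants depending only on $C_0$.*

*Proof.* Let $\pi'$ be a table whose entries are within constant factors of uniform. Put $v=\log(\pi/\pi')$ and $\pi_t\propto\pi'e^{tv}$. Every $\pi_t$ with $0\le t\le1$ is also within constant factors of uniform, so
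$$\mathrm{KL}(\pi\|\pi')=\int_0^1t\operatorname{Var}_{\pi_t}(v)\,dt\asymp\operatorname{Var}_{\mathrm{unif}}(v).$$
Write $g=g_1(x)+g_2(y)+g^\circ$, where $g^\circ$ has zero row and column averages.

Taking $\pi'$ to be the product of the marginals of $\pi$ gives $\mathrm{MI}\ge c\operatorname{avg}(g^\circ)^2$. Taking $\pi'\propto e^{g_1+g_2}$ gives $\mathrm{MI}\le\mathrm{KL}(\pi\|\pi')\le C\operatorname{avg}(g^\circ)^2$. Finally, $\operatorname{avg}\Gamma[g]^2=4\operatorname{avg}(g^\circ)^2$. ∎

**Lemma A.2.** *Let $(U,V)$ and $(U',V')$ be independent with the same positive density $\pi$, and let $\Gamma$ be the contrast of $\log\pi$ at these points. Then $\mathrm{MI}(U;V)\le\frac14\mathbb E\Gamma^2$.*

*Proof.* Assume that $\mathbb E\Gamma^2<\infty$, and let $\pi^\otimes$ be the product of the marginals. Then
$$\mathbb E\Gamma=2\,\mathrm{KL}(\pi\|\pi^\otimes)+2\,\mathrm{KL}(\pi^\otimes\|\pi)\ge2\,\mathrm{MI}(U;V).$$
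Exchanging $V$ and $V'$ negates $\Gamma$ and multiplies the joint density by $e^{-\Gamma}$. Therefore $\mathbb E\phi(\Gamma)=\mathbb E[\phi(-\Gamma)e^{-\Gamma}]$.

The function $\phi(t)=t-t\tanh(t/2)$ satisfies $\phi(-t)e^{-t}=-\phi(t)$, so $\mathbb E\phi(\Gamma)=0$. Hence $\mathbb E\Gamma=\mathbb E[\Gamma\tanh(\Gamma/2)]\le\frac12\mathbb E\Gamma^2$. ∎

For the last lemma, consider the integrals $\int_Re^{b^\top z-z^\top\Theta z/2}\,dz$ as functions of $b$, the positive definite matrix $\Theta$, and the endpoints of the bounded box $R$. Call a function *admissible* if it is obtained from these integrals, $\exp$ and semialgebraic functions by finitely many compositions and differentiations.

**Lemma A.3.** *Let $F(t,\vartheta)$ be admissible and analytic in $t\in\mathbb R^k$, with $\vartheta$ ranging over a semialgebraic set. There is $N$ such that, for every $\vartheta$, if $F(\cdot,\vartheta)$ vanishes on a product of $k$ sets of $N$ points each, then it vanishes identically.*

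*Proof.* Speissegger (1999) constructs an o-minimal expansion of the real field with the following property. A $C^1$ function $u$ on $\mathbb R^n$ is definable whenever $\partial_iu(x)=F_i(x,u(x))$ for definable $C^1$ functions $F_1,\dots,F_n$. In particular, $\exp$ is definable.

We also use two standard facts (van den Dries, 1998). Compositions and derivatives of definable functions are definable. The finite members of a definable family of subsets of $\mathbb R$ have bounded cardinality.

We show by induction on $n$ that the $n$-variate Gaussian distribution function $\Phi_n(c;\Sigma)$ is definable, starting from $\Phi_0=1$. Parametrize $\Sigma$ by a Cholesky factor with exponentiated diagonal, so that the domain is a Euclidean space.

Each $\partial\Phi_n/\partial c_i$ is a Gaussian density times a value of $\Phi_{n-1}$, and so is definable. Plackett's (1954) identity and its diagonal counterpart read
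$$\frac{\partial\Phi_n}{\partial\Sigma_{ij}}=\frac{\partial^2\Phi_n}{\partial c_i\partial c_j}\quad(i<j),\qquad\frac{\partial\Phi_n}{\partial\Sigma_{ii}}=\frac12\frac{\partial^2\Phi_n}{\partial c_i^2}.$$
Thus the whole gradient is definable and smooth, and $\Phi_n$ is definable.

Completing the square and using inclusion–exclusion now shows that every admissible function is definable. On each coordinate line, $F(\cdot,\vartheta)$ either vanishes identically or has a discrete zero set. A discrete definable subset of $\mathbb R$ is finite, so in the second case there are fewer than $N$ zeros, for some $N$ independent of the line and of $\vartheta$. Apply this to one coordinate at a time. ∎

## B Verification of the Examples

### B.1 Distributions Satisfying Condition 3.1

Suppose that $f$ extends holomorphically to a tube around $\mathbb R^p$, and that
$$\int\sup_{\zeta\in\mathbb C^p,\ \|\zeta\|_\infty\le\epsilon}|f(x+\zeta)|\,dx<\infty$$
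for some $\epsilon>0$. Cauchy's estimates then give Condition 3.1.

For a Gaussian density, $|f(x+\zeta)|\le f(x)e^{C(1+\|x\|)}$. A centered Student-$t$ density is proportional to a negative power of $1+Q(x)$, with $Q$ a positive definite quadratic form. For small $\epsilon$ we have $\operatorname{Re}(1+Q(x+\zeta))\ge(1+Q(x))/2$, and so $|f(x+\zeta)|\le Cf(x)$.

Finite mixtures, convolution with a probability law, and marginalization all preserve the $L^1$ bounds. The smooth version of a marginal density is positive, because it dominates the integral of $f$ over any compact box in the remaining coordinates.

### B.2 Proofs for Section 4

**Example 4.1.** The triple does not split, because $X_3$ is correlated with both $X_1$ and $X_2$.

For an interval $I$, put $q_t(I)=\mathbb P(t+Z_1\in I)$ and
$$\kappa(I)=e^4\,\frac{q_2(I)\,q_{-2}(I)}{q_0(I)^2}=\mathbb E\cosh\big(2(Y-Y')\big),$$
where $Y,Y'$ are independent standard Gaussian variables conditioned to lie in $I$.

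Given $X_3\in I$ and $X_4\in I'$, the law of $(\xi,\eta)$ is proportional to $q_{\xi+\eta}(I)\,q_{\xi-\eta}(I')$. Its odds ratio is $\kappa(I)/\kappa(I')$. If all bins have the same value of $\kappa$, then $\xi\perp\eta$ in every $S$-cell, and hence $X_1\perp X_2$ there.

Let $I\subseteq[-\delta_n-1,\delta_n+1]$ have length $\ell\le2h_n$. The Gaussian density varies on $I$ by a factor $1+O(h_n\delta_n)$. Uniformly over such intervals,
$$\kappa(I)=1+\tfrac13\ell^2\big(1+O(h_n\delta_n)\big).$$
Starting at $-\delta_n$, the intermediate value theorem gives consecutive intervals with lengths in $[h_n/2,2h_n]$ and $\kappa=1+h_n^2/3$. Continue until $\delta_n$ is passed. The last display shows that their lengths are $h_n(1+O(h_n\delta_n))$. Use these bins in all four coordinates. ∎

**Example 3.5 with a cut at zero.** Suppose first that $Z_3$ and $Z_4$ have the same sign. The map $Z\mapsto(Z_1,-Z_2,Z_4,Z_3)$ preserves the law of $Z$, the $S$-cell and $X_1$, and it negates $X_2$.

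If their signs differ, the map $Z\mapsto(-Z_1,Z_2,-Z_4,-Z_3)$ preserves the law, the $S$-cell and $X_2$, and it negates $X_1$.

In either case, the signs of $X_1$ and $X_2$ are conditionally independent. ∎
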